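# The Exchange Rate between Human Ratings and Preferences in Contextual Bandit Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward functions are often learned from people, who either rate single actions or say which of two actions they prefer. Ji et al. (2023) modeled human bias as an unknown monotone transformation of the reward. They found no advantage for preferences when one annotator is equally biased and noisy in both formats, and they left open the case of a group of annotators. We settle this case for offline contextual bandits, up to logarithmic factors. For learning an $\varepsilon$-optimal policy under concentrability $C$, a rating from an annotator who gives $k$ ratings is worth $\min\{C,(k-1)\varepsilon\}$ preferences. This holds for arbitrary workloads, for mixed datasets and under general function approximation. In particular, with Bradley–Terry–Luce accuracy, constant $C$ and a reward class of dimension $d$, the minimax suboptimality is $(d/n)^{1/2}$ from $n$ preferences and $(d/n)^{1/2}+(d/(nk))^{1/3}$ from $n$ ratings with $k\ge2$. Preferences therefore have a polynomial advantage over every rating-based algorithm, although both kinds of label come from the same annotators with the same bias and noise. We also determine the effect of a bounded rating scale, and show that the information in an arbitrary assignment of ratings is given by a maximum-weight matching.

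## 1 Introduction

Many decision-making systems are trained on rewards that nobody can write down. Such rewards are elicited from human annotators, usually in one of two formats. An annotator may *rate* a state-action pair on a numerical scale, or state a *preference* between two actions at the same state. The second format has been especially successful in training language models (Ouyang et al., 2022). This calls for an explanation, since a rating is a real number and a preference is a single bit.

Ji et al. (2023) studied the question in offline contextual bandits. Their annotator passes the true reward through an unknown increasing function and adds noise. They showed that such bias can slow down learning from ratings. When they gave the same bias to the preferences, however, the advantage disappeared. They concluded that preferences may owe their success to being less biased and less noisy. They also asked how the two formats compare when feedback comes from a group of annotators.

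A group changes the problem because each member has a private scale. Ratings by different people cannot be compared directly, and ratings by the same person usually concern different states. If the scales differed only by additive offsets, two ratings per person would remove the bias. A general monotone scale has infinitely many degrees of freedom, and it is not clear how many ratings are needed to overcome it.

In this work, we answer this question with matching upper and lower bounds. Suppose annotator $j$ supplies $k_j$ ratings, and the dataset also contains $n_{\rm pref}$ preferences. In the minimax sense, the ability to learn an $\varepsilon$-optimal policy depends on the dataset only through

$$W(\varepsilon):=n_{\rm pref}+\sum_j k_j\min\{C,\,(k_j-1)\varepsilon\},\tag{1}$$

where $C$ is the single-policy concentrability coefficient. The accuracy of the annotators determines how large $W(\varepsilon)$ must be, but it does not affect the exchange rate. Preferences are the more valuable labels when workloads are below $1/\varepsilon$, and ratings are at least as valuable above this threshold. With bounded workloads, ratings lose a full factor of $1/\varepsilon$ in sample complexity.

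Our lower bound holds for all algorithms, even if annotators are drawn from a known population and have additive Gaussian noise. Our upper bound allows every annotator a different unknown bias and noise distribution. We then refine the exchange rate for rating scales that span a bounded number of noise units. Lastly, we show for any assignment of items that disjoint comparisons between ratings attain the optimal error exponent for testing two reward functions, up to a constant factor. Together, these results locate the benefit of preferences in the fact that they put two competing actions in front of the same person.

### 1.1 Related Works

**Ratings versus comparisons.** Shah et al. (2014) compare the two formats in parametric models, where the rates agree and the choice depends on the noise levels. Wang and Shah (2019) allow arbitrary monotone miscalibration and show that ratings can strictly improve on the rankings they induce. Our Theorem 4 limits this improvement to a constant factor in the worst-case error exponent. Villemaud et al. (2025) prove a polynomial separation for ranking items from noiseless binary ratings. Its cause is discretization, which affects their ratings but not their comparisons. Lee et al. (2026) compare pointwise and pairwise regression losses under an additive state-dependent nuisance. To our knowledge, no earlier work gives the minimax rate of policy learning from monotonically biased crowd ratings.

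**Offline policy learning.** Pessimism gives guarantees under single-policy coverage, both for observed rewards (Jin et al., 2021; Rashidinejad et al., 2021) and for preferences with a known link function (Zhu et al., 2023; Zhan et al., 2023). In our setting the link is unknown and varies across annotators.

**Rank-based estimation.** Comparing responses in order to remove an unknown monotone transformation is a classical idea (Han, 1987; Manski, 1987; Abrevaya, 2000). We combine it with estimation by pairwise tests (Birgé, 1983). The cube-root asymptotics in that literature (Kim and Pollard, 1990) come from a nonsmooth objective, whereas our exponent comes from a shortage of comparable pairs. The connection between monotone approximation and matchings of violated pairs, used in Theorem 4, comes from property testing (Fischer et al., 2002).

**Notation.** We write $c,c'$ for positive universal constants, which may change between occurrences. $\Phi$ is the standard normal distribution function. A state-action pair is also called an *item*.

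## 2 Preliminaries

### 2.1 Contextual bandit

A contextual bandit $(\mathcal S,\mathcal A,r,\rho)$ has $S$ states, $A$ actions, a reward function $r:\mathcal S\times\mathcal A\to[0,1]$ and a state distribution $\rho$. The learner is given a class $\mathcal F$ of functions from $\mathcal S\times\mathcal A$ to $[0,1]$. The tabular setting is the case where $\mathcal F$ contains all such functions. For $f\in\mathcal F$, let $V_f(s):=\max_a f(s,a)$. A policy $\pi$ is evaluated by

$$\mathrm{SubOpt}(\pi):=\mathbb E_{s\sim\rho,\,a\sim\pi(\cdot|s)}[V_r(s)-r(s,a)].$$

### 2.2 Offline policy learning

Actions in the dataset come from a known logging policy $\mu$. Let $\pi_f$ be the greedy policy of $f$, with ties broken by a fixed ordering of the actions in which $\mu(\cdot|s)$ is nonincreasing. For a deterministic policy, let $C(\pi):=\max_s 1/\mu(\pi(s)|s)$.

**Assumption 1.** *We have $r\in\mathcal F$ and $C(\pi_r)\le C$, where $C\ge2$.*

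There are $m$ annotators. Annotator $j$ rates $k_j\ge0$ items, each drawn as $s\sim\rho$, $a\sim\mu(\cdot|s)$. There are also $n_{\rm pref}\ge0$ preference queries $(s,a^0,a^1)$, each drawn as $s\sim\rho$, $a^0,a^1\sim\mu(\cdot|s)$ and answered by an annotator chosen in advance. All these draws are independent. The learner knows who produced each label.

## 3 Human Feedback Models

Following Ji et al. (2023), an annotator is an unknown function $h$. On seeing an item of reward $u$, the annotator forms the score $h(u,\xi)$, where $\xi\sim\mathcal N(0,1)$ is fresh noise. Since $h$ is arbitrary, the score can have any distribution.

A rating reports the score. A preference reports which of two scores is larger, with ties broken by a fair coin. Thus the two formats have the same bias and noise by construction. Define

$$\psi_h(u,v):=\mathbb E\,\mathrm{sign}\big(h(u,\xi)-h(v,\xi')\big),$$

where $\xi'$ is an independent copy of $\xi$. Let $\omega:[0,1]\to[0,1]$ be nondecreasing, with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$.

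**Condition 1.** Every annotator is *$\omega$-accurate*: $\psi_h(u,v)\ge\omega(u-v)$ whenever $u\ge v$.

**Remark 1.** Ji et al. assume that the mean score $\bar h(u)$ is increasing and that the noise is symmetric. The difference of two scores is then $\bar h(u)-\bar h(v)+D$ with $D$ symmetric, so $\psi_h(u,v)\ge\mathbb P(|D|<\bar h(u)-\bar h(v))$. Condition 1 quantifies this consequence. It requires no symmetry, moments or smoothness.

**Example of Human Feedback.** An annotator is *additive* if the score is $\bar h(u)$ plus standard Gaussian or standard Gumbel noise. Then $\psi_h(u,v)=\Psi(\bar h(u)-\bar h(v))$, where $\Psi(x)$ is $\mathrm{erf}(x/2)$ or $\tanh(x/2)$, respectively. The Gumbel case gives the biased Bradley–Terry–Luce (BTL) model of Ji et al.

Throughout, $H:[0,1]\to[0,\infty)$ is convex, Lipschitz and strictly increasing, with $H(0)=0$. If

$$\bar h(u)-\bar h(v)\ge H(u-v)\quad\text{for all }u\ge v,\tag{2}$$

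then the additive annotator is $\omega_H$-accurate, where $\omega_H(t):=\tanh(H(t)/2)$. The choice $H(t)=t$ describes annotators who are at least as accurate as the standard BTL model. The choice $H(t)=t^2$ covers the quadratic bias $\bar h(u)=u^2$.

## 4 Results for Crowd Feedback

In this section, we show that the quantity $W(\varepsilon)$ in (1) governs policy learning. All proofs are in the appendix.

### 4.1 Lower Bound for All Algorithms

**Theorem 1.** *Fix $H$, $C\ge2$, an integer $d\ge1$ and $0<\varepsilon\le1/240$. Suppose*

$$W(\varepsilon)\le c\,C^2d\left(\frac1{H(16\varepsilon)^2}+\frac1\varepsilon\right).$$

*Then there are a three-action bandit with logging policy $\mu$, a class $\mathcal F$ of at most $2^d$ rewards that all satisfy Assumption 1, and a population of additive annotators satisfying (2), with the following property. If the annotators are drawn independently from this population, every algorithm has*

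$$\max_{r\in\mathcal F}\ \mathbb P\big(\mathrm{SubOpt}(\widehat\pi)>\varepsilon\big)\ge1/5.$$

*This holds for either noise distribution, even if the algorithm knows $\rho$, $\mu$ and the population.*

With Gaussian noise, and after a common rescaling, these annotators satisfy the monotonicity and symmetry conditions of Ji et al. With Gumbel noise, $H(t)=t$ and $C=2$, their answers to preference queries follow the ordinary unbiased BTL model exactly.

**Proof sketch.** In the main case, we spread the states over about $1/\varepsilon$ reward levels, and the two good actions at each state differ by about $\varepsilon$. Each annotator's bias is a staircase with one step per level and random step heights. If a rating is alone on its step, a change in its reward can be absorbed into the step height. It is therefore informative only if the same annotator rates another item on that step, which has probability of order $\min\{1,(k_j-1)\varepsilon/C\}$. In a preference query the step height cancels whenever the other action is also good, which has probability of order $1/C$. The ratio of these probabilities is the exchange rate.

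### 4.2 Upper Bound without Knowledge of the Annotators

Our algorithm lets each $f\in\mathcal F$ challenge each $g\in\mathcal F$ on pairs of items that they order differently. Let $J:=\lceil\log_2(2/\varepsilon)\rceil$ and $\mathcal G:=\{2^{i-1}\varepsilon:0\le i<J\}$. For $\Delta\in\mathcal G$, define

$$G_{f,g,\Delta}:=\big\{(s,s'):\ V_f(s)-f(s',\pi_g(s'))\ge\Delta/2,\ \ V_g(s)\le V_g(s')\big\}.$$

For $(s,s')\in G_{f,g,\Delta}$, call the ordered pair of items $\big((s,\pi_f(s)),(s',\pi_g(s'))\big)$ *contested*. According to $f$, its first item is better by at least $\Delta/2$. According to $g$, its first item is no better.

Let $N$ be the number of distinct triples $(\pi_f,\pi_g,G_{f,g,\Delta})$, and set $\iota:=\log(3N/\delta)$. For finite classes, $N\le J|\mathcal F|^2$. Appendix E bounds $N$ for linear and tabular classes.

> **Algorithm 1: Contested-pair elimination**
>
> **Input:** the dataset, $\mathcal F$, $\mu$, and $\varepsilon,\delta\in(0,1)$.
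>
> **For all** $f,g\in\mathcal F$ and $\Delta\in\mathcal G$:
> 1. Among each annotator's ratings, select a maximum matching of contested pairs by a fixed rule that ignores the labels. Also select every preference query whose items form a contested pair. Let $M$ be the total number of selected pairs.
> 2. For each selected pair $e$, set $X_e=1$ if its first item wins, $X_e=-1$ if it loses, and $X_e=0$ if the ratings tie.
> 3. Reject $g$ if $\sum_eX_e>\sqrt{2M\iota}$.
>
> **Return** $\widehat\pi=\pi_g$ for an unrejected $g$ minimizing $C(\pi_g)$, or any policy if all are rejected.

The final step plays the role of pessimism. The algorithm does not use $\omega$, $C$ or $\rho$.

**Theorem 2.** *Suppose Assumption 1 holds, and let $h_1,\dots,h_m$ be any $\omega$-accurate annotators. If*

$$W(\varepsilon)\ge2^{17}J^2C^2\iota\,\max_{\Delta\in\mathcal G}\frac{\Delta}{\varepsilon\,\omega(\Delta/2)^2},$$

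*then Algorithm 1 achieves $\mathrm{SubOpt}(\widehat\pi)\le\varepsilon$ with probability at least $1-\delta$. For $\omega=\omega_H$, the maximum above is at most $7\big(H(\varepsilon/4)^{-2}+\varepsilon^{-1}\big)$.*

By conditioning, the theorem also covers annotators drawn from any population of $\omega$-accurate annotators. It matches Theorem 1 up to logarithmic factors and a constant factor in $\varepsilon$.

**Proof sketch.** If $g$ picks the wrong action at two states with similar true rewards, it must also misorder a pair of items taken *across* those states. Mistakes within states therefore produce mistakes that a single annotator's ratings can expose. Counting disjoint pairs of this kind yields $W(\varepsilon)$.

## 5 Comparison between Ratings and Preferences

### 5.1 Minimax Sample Complexity

We now compare a dataset of preferences with a dataset of ratings in which every annotator has the same workload $k\ge2$. For $k=1$, Theorem 1 shows that no number of ratings suffices in the worst case.

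**Corollary 1.** *Let $H(t)=t^p$ with $p\ge1$ fixed, and let $\varepsilon\le1/240$. Under Assumption 1 and $\omega_H$-accuracy, the worst-case numbers of labels needed to find an $\varepsilon$-optimal policy with probability $0.9$ are*

$$n_{\rm pref}=\widetilde\Theta\!\left(\frac{C^2d}{\varepsilon^{2p}}\right),\qquad n_{\rm rate}=\widetilde\Theta\!\left(\frac{Cd}{\varepsilon^{2p}}+\frac{C^2d}{k\,\varepsilon^{2p+1}}\right).$$

*This holds over classes of size at most $2^d$, over linear classes of dimension $d\ge2$, and for the tabular class with $d=S\ge1/\varepsilon$ and $A\ge3$. Here $\widetilde\Theta$ hides factors polylogarithmic in $1/\varepsilon$ and, in the last two cases, in $SA$.*

Hence $n_{\rm rate}/n_{\rm pref}$ is of order $1/C+1/(k\varepsilon)$ for every $p$. For constant $C$ and $k$, the rates are $n^{-1/2}$ against $n^{-1/3}$ under BTL accuracy, and $n^{-1/4}$ against $n^{-1/5}$ under quadratic bias.

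For $p=1$ and constant $C$, a dataset of $n$ ratings keeps pace with $n$ preferences precisely when it comes from at most about $\sqrt{nd}$ annotators. The single-annotator comparison of Ji et al. lies in this regime.

### 5.2 Human Rating on a Bounded Scale

The biases in Theorem 1 may span many units of noise. We next quantify the role of this span. Call an additive annotator *$L$-bounded*, for $L\ge1$, if $\bar h$ takes values in $[0,L]$ and satisfies (2) with $H(t)=t$. The parameter $L$ corresponds to $R/\sigma$ in Ji et al. Define

$$W_L(\varepsilon):=\sum_jk_j\min\left\{C,\ (k_j-1)\Big(\varepsilon+\frac1L\Big)+\frac{C}{L^2}\right\}.$$

**Theorem 3.** *Let $n_{\rm pref}=0$ and $\varepsilon\le1/240$.*

*(i) If $W_L(\varepsilon)\le cC^2d/\varepsilon^2$, the conclusion of Theorem 1 holds with $L$-bounded annotators.*

*(ii) Suppose $\mathcal F$ is finite, Assumption 1 holds, and $W_L(\varepsilon)\ge c'J^2C^2\log(4J|\mathcal F|/\delta)/\varepsilon^2$. Then an algorithm that knows $\rho,\mu,C,L$ is $\varepsilon$-optimal with probability at least $1-\delta$ for all $L$-bounded annotators.*

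For $C=2$, the preference complexity is still $\widetilde\Theta(d/\varepsilon^2)$. A rating is then worth about $\min\{1,(k-1)(\varepsilon+1/L)+1/L^2\}$ preferences. For $2\le k\le L$, the advantage of preferences begins at $\varepsilon\approx1/k$, grows as $1/(k\varepsilon)$, and levels off at $L/k$. To remove it at all accuracies, each annotator must give about as many ratings as the scale has distinguishable levels.

### 5.3 Human Rating under Arbitrary Assignments

Finally, let each annotator rate an arbitrary fixed list of items, possibly with several actions per state. Fix two reward functions $f$ and $g$. Two ratings by the same annotator, of items $z$ and $z'$, are *discordant* if

$$(f(z)-f(z'))(g(z)-g(z'))\le0.$$

Give such a pair the weight $w:=|f(z)-f(z')|+|g(z)-g(z')|$. Let $\nu(f,g)$ be the maximum of $\sum_ew_e^2$ over all sets of disjoint discordant pairs.

**Theorem 4.** *Let $H(t)=t$. Let $\mathrm{err}(f,g)$ be the minimax error probability for testing $r=f$ against $r=g$ from the ratings, where the worst case is over both hypotheses and all $\omega_H$-accurate annotators. For every assignment,*

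$$\Phi\big(-\sqrt{2\nu(f,g)}\big)\le\mathrm{err}(f,g)\le\exp\big(-\nu(f,g)/50\big).$$

*The upper bound is achieved using only the winners of disjoint pairs.*

For this task, $k$ numerical ratings are worth no more than the best $\lfloor k/2\rfloor$ disjoint comparisons among the same items, up to a constant factor. The worst-case value of a rating dataset is thus set by which items share an annotator.

## 6 Conclusion

We have determined, up to logarithmic factors, the minimax exchange rate between ratings and preferences collected from a monotonically biased crowd. Preferences can be polynomially more sample-efficient without being less biased or less noisy. A rating protocol can recover the loss by showing competing actions to the same annotator, or by collecting about $\min\{L,1/\varepsilon\}$ ratings from each annotator. Our algorithms use the logging policy and enumerate the reward class. Whether computationally efficient methods attain the same rates for large classes remains open.

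## A Additional Notation

The *design* is the dataset without its labels. We write $\mathrm{TV}$ for total variation distance and $\mathrm{Hel}^2(P,Q):=\int(\sqrt{dP}-\sqrt{dQ})^2\le2$.

We use the following standard facts. We have $\mathrm{TV}\le\mathrm{Hel}$. The quantity $\mathrm{Hel}^2$ is subadditive over products and does not increase under measurable maps. For two laws with the same design distribution, it equals the expected conditional $\mathrm{Hel}^2$ given the design.

Section 3 used $\mathrm{erf}(u)\ge\tanh(u)$ for $u\ge0$. This holds because the functions agree at $0$ and at $\infty$, and the ratio of their derivatives, $(2/\sqrt\pi)e^{-u^2}\cosh^2u$, is decreasing.

## B Supporting Lemmas

**Lemma 1 (Hoeffding's inequality).** *A sum of $M$ independent variables in $[-1,1]$ exceeds its mean by more than $\sqrt{2M\iota}$ with probability at most $e^{-\iota}$. The same holds for the lower tail. For a weighted sum, $M$ is replaced by the sum of the squared weights.*

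**Lemma 2 (Dubhashi and Ranjan, 1998).** *Indicators whose sum is at most one are negatively associated (NA). Unions of independent NA families are NA, as are nondecreasing functions of disjoint subfamilies of an NA family. A sum $X$ of NA indicators satisfies*

$$\mathbb P(X\le\mathbb EX/2)\le e^{-\mathbb EX/8},\qquad\mathbb P(X\ge2\mathbb EX)\le e^{-\mathbb EX/3}.$$

**Lemma 3 (Pairing).** *Consider $k$ i.i.d. samples. For each index $\ell$ in a finite set, let $Z_\ell$ and $Z'_\ell$ be sets of probability at least $q_\ell>0$. Assume the unions $Z_\ell\cup Z'_\ell$ are disjoint across $\ell$. Using only membership in these sets, one can select disjoint pairs of samples so that the expected number selected from $Z_\ell\times Z'_\ell$ is at least*

$$\frac{kq_\ell}{32}\min\{1,(k-1)q_\ell\}.$$

*These counts are sums of jointly NA indicators. If all the sets have the same probability $q$ and $q_\ell=q$, the counts have equal expectations.*

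*Proof.* The case $k\le1$ is trivial. Otherwise, fix $\ell$ and put $t=\min\{\lfloor k/2\rfloor,\lfloor1/q_\ell\rfloor\}$. Form $\lfloor k/(2t)\rfloor\ge k/(4t)$ disjoint blocks of $2t$ samples. Select one pair from a block if its first half meets $Z_\ell$ and its second half meets $Z'_\ell$.

Since $tq_\ell\le1$, this has probability at least $(1-e^{-tq_\ell})^2\ge(tq_\ell/2)^2$. The bound follows from $tq_\ell\ge\frac12\min\{1,(k-1)q_\ell\}$.

Each sample is tested against at most one set for each $\ell$, and these sets are disjoint. Hence the pairs are disjoint, and Lemma 2 shows that the block indicators are NA. The last claim holds by symmetry. ∎

**Lemma 4 (Shifts).** *Shifting a standard Gaussian or Gumbel variable by $x$ changes its law by at most $x^2/4$ in $\mathrm{Hel}^2$. For the density $\cos^2(\pi u/2)$ on $[-1,1]$, the change is at most $3x^2$.*

*Proof.* For each of these densities $p$, the function $\sqrt p$ is absolutely continuous on $\mathbb R$. By Cauchy–Schwarz, the change is at most $x^2\int((\sqrt p)')^2$. The integral equals $1/4$, $1/4$ and $\pi^2/4$, respectively. ∎

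## C Proof of Theorem 1

At the cost of a factor of two, assume that $d$ is a power of two. The construction has parameters $\Delta$, $\alpha\in(0,1]$ and $B=2^T$, where $T\ge0$ is an integer. They satisfy

$$\alpha\Delta=16\varepsilon,\qquad15\Delta B\le1.$$

Let $\Lambda$ be the Lipschitz constant of $H$. Set $\eta:=H(\Delta)$, $\bar\eta:=\min\{1,\eta\}$ and $\gamma:=\max\{1,6\Lambda\Delta\}$. Then $\eta/\gamma\le\bar\eta$. The last parameter is a number $\tau\ge\gamma$.

**The bandit.** Put $\kappa_t:=2^{3t/4}$. For $-1\le\ell<B$, define

$$b_\ell:=\sum_{t=0}^T\kappa_t\big(1+\lfloor\ell/2^t\rfloor\big),\qquad x_\ell:=2\Delta b_\ell.$$

Then $b_{-1}=0$, and for $\ell\ge0$,

$$\beta_\ell:=b_\ell-b_{\ell-1}=\sum_{t\le T:\ 2^t\mid\ell}\kappa_t\ge1.$$

Also $b_{B-1}=B\sum_{t\le T}2^{-t/4}<7B$, so $x_{B-1}+\Delta\le1$.

There are $\max\{d,B\}$ equally likely *hard* states, numbered from $0$, with total mass $\alpha$. One further state carries the remaining mass. A hard state $s$ has level $\ell(s)=s\bmod B$ and index $i(s)=s\bmod d$.

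The actions are $+1,-1,0$, with $\mu(\pm1|s)=1/C$. An item is *active* if its state is hard and its action is $\pm1$. For $\theta\in\{\pm1\}^d$, set

$$r_\theta(s,a):=x_{\ell(s)}+\Delta\,\mathbb 1\{a=\theta_{i(s)}\}$$

on active items, and $r_\theta:=0$ elsewhere. Every member of $\mathcal F=\{r_\theta\}$ satisfies Assumption 1. A sampled item is active with probability $q:=2\alpha/C$. Given that it is active, its level is uniform, and so is its index.

**The population.** Each annotator draws independent variables $U_*$ and $U_{t,v}$, for $0\le t\le T$ and $0\le v<B/2^t$, with density $\cos^2(\pi u/2)$ on $[-1,1]$. For $0\le\ell<B$, let

$$o_\ell:=4\gamma b_\ell+\gamma\sum_{t=0}^T\kappa_tU_{t,\lfloor\ell/2^t\rfloor}+\tau(2+U_*).$$

Call $[x_\ell,x_\ell+\Delta]$ a *step*, and set $\bar h(x_\ell+u):=o_\ell+H(u)$ on it. Set $\bar h(0):=0$, interpolate linearly across the gaps, and use slope $3\Lambda$ after the last step.

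We verify (2). For $\ell\ge1$, only scales with $2^t\mid\ell$ contribute to $o_\ell-o_{\ell-1}$, so this difference is at least $2\gamma\beta_\ell$. Also $o_0\ge3\gamma\beta_0$ and $\eta\le\gamma$. Thus the gap before step $\ell$ has rise at least $\gamma\beta_\ell$ and length between $\Delta$ and $2\Delta\beta_\ell$. Its slope is at least $\gamma/(2\Delta)\ge3\Lambda$.

Suppose $[v,u]$ meets at most one step, in a segment of length $y$. By convexity of $H$,

$$\bar h(u)-\bar h(v)\ge H(y)+\Lambda(u-v-y)\ge H(u-v).$$

If $[v,u]$ meets two or more steps, gaps occupy at least a third of it. The rise is then at least $\Lambda(u-v)\ge H(u-v)$. This proves (2). We also record that

$$\bar h(1)\le35\gamma B+3\tau+4\Lambda.\tag{3}$$

**Information in the ratings.** Let $\theta,\theta'$ differ only in coordinate $i$. Condition on the design and consider annotator $j$. Call a rating *affected* if its item is active and has index $i$. Passing from $\theta$ to $\theta'$ adds $\pm\eta$ to each affected rating and leaves all others unchanged.

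For an affected rating at level $\ell$, let $t\le T$ be the largest scale at which no other active rating of this annotator shares the block $\lfloor\ell/2^t\rfloor$. Set $t=-1$ if there is no such scale. We reproduce the change of $\pm\eta$ by shifting one underlying variable. Lemma 4 bounds the cost in $\mathrm{Hel}^2$.

- If $t=-1$, shift the rating's own noise. The cost is at most $\min\{2,\eta^2/4\}\le2\bar\eta^2$.
- If $0\le t<T$, shift $U_{t,\lfloor\ell/2^t\rfloor}$ by $\pm\eta/(\gamma\kappa_t)$. The cost is at most $3\bar\eta^22^{-3t/2}$.
- If $t=T$, this is the annotator's only active rating. Shift $U_*$ by $\pm\eta/\tau$, at cost at most $3\bar\eta^2\gamma^2/\tau^2$.

In each case, the shifted variable enters no other rating. The ratings under $\theta'$ therefore have the law of the ratings under $\theta$ with these distinct independent variables shifted. Hence the conditional $\mathrm{Hel}^2$ is at most the sum of the costs.

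A value $t<T$ requires another active rating in a specified block of $2^{t+1}$ levels. This has probability at most $(k_j-1)q2^{t+1}/B$. Moreover, $2+6\sum_{t\ge0}2^{-t/2}<23$, every cost is at most $3\bar\eta^2$, and each rating is affected with probability $q/d$. Averaging over the design gives

$$\mathrm{Hel}^2_{\rm rate}\le\frac{q\bar\eta^2}{d}\sum_jk_j\min\left\{3,\ \frac{23(k_j-1)q}{B}+\frac{3\gamma^2}{\tau^2}\right\}.\tag{4}$$

**Information in the preferences.** Since $o_\ell\ge\tau$, an active item beats an inactive one with probability tending to one as $\tau\to\infty$. Replace all such labels by that outcome. This changes each law of the dataset by $o(1)$ in total variation.

In every other query, the step height cancels or is absent. Given the design, the modified preferences are thus independent of each other and of the ratings. A query's law depends on $\theta_i$ only if its state is hard with index $i$ and its actions are $\{+1,-1\}$. This has probability $2\alpha/(C^2d)$. Shifting one noise variable by $2\eta$ then costs at most $2\bar\eta^2$. Therefore

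$$\mathrm{Hel}^2_{\rm pref}\le\frac{4\alpha\bar\eta^2n_{\rm pref}}{C^2d}.\tag{5}$$

**Choice of parameters.** Take the largest admissible $B$. Then $B>1/(30\Delta)$, so $q/B\le960\varepsilon/C$. The sum of (4) and (5) is at most

$$5\cdot10^4\,\frac{\alpha\bar\eta^2W(\varepsilon)}{C^2d}+o(1)\qquad(\tau\to\infty).$$

The choice $(\Delta,\alpha)=(16\varepsilon,1)$ gives $\alpha\bar\eta^2\le H(16\varepsilon)^2$. The choice $(\Delta,\alpha)=(1/15,240\varepsilon)$ gives $\alpha\bar\eta^2\le240\varepsilon$. Take the better of the two. For small $c$ and large $\tau$, the sum is at most $1/9$, and the original laws under neighboring $\theta,\theta'$ have $\mathrm{TV}\le1/2$.

**Reduction to testing.** We finish with Assouad's argument (Tsybakov, 2009). Let

$$Y:=\Delta\sum_{s\text{ hard}}\rho(s)\big(1-\widehat\pi(\theta_{i(s)}|s)\big).$$

Then $0\le Y\le16\varepsilon$ and $Y\le\mathrm{SubOpt}(\widehat\pi)$. If $\theta,\theta'$ differ only at $i=i(s)$, then

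$$\mathbb E_\theta\widehat\pi(\theta_i|s)+\mathbb E_{\theta'}\widehat\pi(\theta'_i|s)\le1+\mathrm{TV}\le3/2.$$

Averaging over the hypercube, some $\theta$ has $\mathbb E_\theta Y\ge4\varepsilon$. For this $\theta$, we get $\mathbb P_\theta(Y>\varepsilon)\ge(4-1)/(16-1)=1/5$. ∎

## D Proof of Theorem 2

The outcome of a test depends only on the data and its triple $(\pi_f,\pi_g,G_{f,g,\Delta})$. Within one test no label is used twice, so the $X_e$ are independent given the design.

**The true reward survives.** Suppose $g=r$. Every contested pair satisfies

$$r(s,\pi_f(s))\le V_r(s)\le V_r(s')=r(s',\pi_r(s')).$$

By Condition 1, each $X_e$ has conditional mean at most zero. By Lemma 1 and a union bound, $r$ is rejected with probability at most $Ne^{-\iota}$.

**A bad candidate has many contested pairs.** Call $g$ *bad* if $C(\pi_g)\le C$ and $\mathrm{SubOpt}(\pi_g)>\varepsilon$. Fix a bad $g$ and write $l(s):=r(s,\pi_g(s))$. The intervals $[\Delta,2\Delta]$ with $\Delta\in\mathcal G$ cover $[\varepsilon/2,1]$, so

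$$\varepsilon<\int_0^1\rho(V_r-l\ge u)\,du\le\frac\varepsilon2+\sum_{\Delta\in\mathcal G}\Delta\,\rho(V_r-l\ge\Delta).$$

Thus, for some $\Delta\in\mathcal G$, the set $E:=\{s:V_r(s)-l(s)\ge\Delta\}$ has mass $\alpha$ satisfying

$$\alpha\Delta\ge\varepsilon/(2J).\tag{6}$$

We analyze the test $(r,g,\Delta)$. Partition $E$ into cells $E_\ell$ according to $\ell=\lfloor2l(s)/\Delta\rfloor$. Since $l\le1-\Delta$ on $E$, there are at most $2/\Delta$ cells. Keep those of mass at least $\alpha\Delta/4$. Their total mass is at least $\alpha/2$.

For each kept cell, let $v_\ell$ be a median of $V_g$ under $\rho(\cdot|E_\ell)$, and define

$$Z_\ell:=\{(s,\pi_r(s)):s\in E_\ell,\ V_g(s)\le v_\ell\},$$

$$Z'_\ell:=\{(s',\pi_g(s')):s'\in E_\ell,\ V_g(s')\ge v_\ell\}.$$

Every pair in $Z_\ell\times Z'_\ell$ is contested, because $V_g(s)\le V_g(s')$ and

$$V_r(s)-l(s')\ge\Delta+l(s)-l(s')\ge\Delta/2.$$

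Both policies have concentrability at most $C$, so both sets have sampling probability at least $q_\ell:=\rho(E_\ell)/(2C)$. We have $\sum_\ell q_\ell\ge\alpha/(4C)$, and (6) gives $q_\ell\ge\varepsilon/(16JC)$. Applying Lemma 3 to each annotator produces disjoint contested pairs whose expected number is at least

$$\frac{\alpha}{128C}\sum_jk_j\min\left\{1,\frac{(k_j-1)\varepsilon}{16JC}\right\}\ge\frac{\alpha}{2^{11}JC^2}\sum_jk_j\min\{C,(k_j-1)\varepsilon\}.$$

Also $(s,s)\in G_{r,g,\Delta}$ for every $s\in E$. Each preference query is therefore contested with probability at least $2\alpha/C^2$. Consequently, $M$ is at least a sum of NA indicators whose mean is at least

$$\frac{\alpha W(\varepsilon)}{2^{11}JC^2}\ge\frac{\varepsilon W(\varepsilon)}{2^{12}J^2C^2\Delta}\ge\frac{32\iota}{\omega(\Delta/2)^2}.$$

By Lemma 2, $M\ge16\iota/\omega(\Delta/2)^2$ except with probability $e^{-\iota}$.

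**A bad candidate is rejected.** Since $f=r$, each $X_e$ has conditional mean at least $\omega(\Delta/2)$. Except with a further probability $e^{-\iota}$,

$$\sum_eX_e\ge M\omega(\Delta/2)-\sqrt{2M\iota}\ge4\sqrt{M\iota}-\sqrt{2M\iota}>\sqrt{2M\iota}.$$

The tests chosen for the bad candidates involve at most $N$ triples. Hence, with probability at least $1-3Ne^{-\iota}=1-\delta$, the true reward survives and every bad candidate is rejected. On this event, $C(\widehat\pi)\le C(\pi_r)\le C$ and the selected candidate is not bad. Thus $\mathrm{SubOpt}(\widehat\pi)\le\varepsilon$.

Finally, $\tanh(x/2)\ge\frac25\min\{1,x\}$ gives $\omega_H^{-2}\le7(1+H^{-2})$. Convexity gives $H(\Delta/2)\ge(2\Delta/\varepsilon)H(\varepsilon/4)$ for $\Delta\in\mathcal G$. Since $\varepsilon/2\le\Delta\le1$, the last claim follows. ∎

## E Proof of Corollary 1

For preferences alone, $W=n_{\rm pref}$. For ratings alone, $W=n_{\rm rate}\min\{C,(k-1)\varepsilon\}$. Theorems 1 and 2 give the result for finite classes.

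For the other upper bounds, recall that $Q$ affine functions on $\mathbb R^D$ have at most $\sum_{i\le D}2^i\binom Qi\le(2Q+1)^D$ sign patterns.

In the linear case, fix $\Delta$. A triple is determined by the signs of $f(z)-f(z')$, $g(z)-g(z')$ and $f(z)-f(z')-\Delta/2$ over all items $z,z'$. Hence $N\le J(6S^2A^2+1)^{2d}$.

In the tabular case, fix $\Delta$, $\pi_f$ and $\pi_g$. The graph is determined by the signs of $2S^2$ affine functions of the $3S$ numbers $V_f(s)$, $f(s,\pi_g(s))$ and $V_g(s)$. Hence $N\le JA^{2S}(4S^2+1)^{3S}$.

For the lower bounds, $r_\theta$ is linear in $(1,\theta)$, because $\mathbb 1\{a=\theta_i\}=(1+a\theta_i)/2$ for $a=\pm1$. So we apply Theorem 1 with $d-1$ coordinates. That construction has at most $1+\max\{d-1,1/(240\varepsilon)\}$ states, which is at most $S$ in the tabular case. Extra states and actions receive zero probability and zero reward. ∎

## F Proof of Theorem 3

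Write $n:=\sum_jk_j$.

### F.1 Lower bound

Use Appendix C with $H(t)=t$, $\Delta=16\varepsilon$ and $\alpha=1$. Then $\Lambda=\gamma=1$ and $q=2/C$.

Suppose $L\ge100$. Take $\tau=L/6$, and let $B$ be the largest power of two not exceeding $\min\{1/(15\Delta),L/100\}$. By (3), $\bar h(1)\le0.85L+4\le L$. Since $1/B\le480(\varepsilon+1/L)$, inequality (4) gives

$$\mathrm{Hel}^2\le c'\varepsilon^2W_L(\varepsilon)/(C^2d).$$

Suppose $L<100$. Take $B=1$ and let every annotator have $\bar h(u)=u$. Shifting the noise of each affected rating gives $\mathrm{Hel}^2\le qn\Delta^2/(4d)$. The same bound follows, since $W_L(\varepsilon)\ge10^{-4}Cn$.

In both cases, the reduction to testing in Appendix C proves (i).

When $C=2$, every sampled item is active, so (5) also holds for $\bar h(u)=u$. This gives the preference lower bound quoted after Theorem 3.

### F.2 Upper bound

Here let $\iota:=\log(4J|\mathcal F|/\delta)$. We have $W_L(\varepsilon)\le W(\varepsilon)+W'+W''$, where

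$$W':=\sum_jk_j\min\{C,(k_j-1)/L\},\qquad W'':=Cn/L^2.$$

The learner can compute which of the three terms is largest. If it is $W(\varepsilon)$, apply Theorem 2. Otherwise, discard all $f$ with $C(\pi_f)>C$ and use the following tests.

For $(f,g,\Delta)$, let $E:=\{s:V_f(s)-f(s,\pi_g(s))\ge\Delta\}$ and $\alpha:=\rho(E)$. Skip the test if $\alpha=0$. Independently *mark* each rating with $s\in E$ and $a\in\{\pi_f(s),\pi_g(s)\}$, with probability $1/(C\mu(a|s))$. Give it the tag $\chi=1$ if $a=\pi_f(s)$, and $\chi=-1$ otherwise.

Each rating is marked with probability $2\alpha/C$. Given that it is marked, its state has law $\rho(\cdot|E)$ and its tag is an independent fair sign.

In each case below, we construct $M$ conditionally independent statistics $X\in[-1,1]$, and reject $g$ if their sum exceeds $\sqrt{2M\iota}$. The output is the greedy policy of any survivor. We prove two properties.

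- **(a)** If $g=r$, the statistics have nonpositive conditional means.
- **(b)** If $f=r$ and (6) holds, the test rejects with probability at least $1-3e^{-\iota}$.

As in Appendix D, these imply (ii), with failure probability at most $(J+3)|\mathcal F|e^{-\iota}\le\delta$.

**Case 1: $W''$ is largest.** For a marked rating $y$, set $X:=\chi\,\mathrm{sign}(y-t)$, where $t$ is an independent uniform variable on $[0,L]$. Let $\zeta$ be the annotator's additive noise, and put $\Gamma(x):=\mathbb E\,\mathrm{sign}(x+\zeta-t)$. For $x\in[0,L]$,

$$\Gamma'(x)=\frac2L\,\mathbb P(0\le x+\zeta\le L)\ge\frac cL,$$

because $[-x,L-x]$ contains $[0,1/2]$ or $[-1/2,0]$. Given the marks and states,

$$\mathbb EX=\tfrac12\big[\Gamma(\bar h_j(r(s,\pi_f(s))))-\Gamma(\bar h_j(r(s,\pi_g(s))))\big].$$

This is nonpositive if $g=r$, which proves (a). It is at least $c\Delta/L$ if $f=r$. Under (6),

$$\frac{\Delta^2}{L^2}\,\mathbb EM=\frac{2\alpha\Delta^2W''}{C^2}\ge\frac{\varepsilon^2W''}{2J^2C^2}.$$

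By hypothesis, this exceeds a large constant times $\iota$. Lemmas 1 and 2 give (b).

**Case 2: $W'$ is largest.** Let $K:=\lceil2L\rceil$. Split the law of $f(s,\pi_g(s))$, for $s\sim\rho(\cdot|E)$, into $K$ consecutive cells of equal probability. Atoms are split by independent randomization for each rating. Values in cell $\ell$ lie in $[t_{\ell-1},t_\ell]$, where $0\le t_0\le\dots\le t_K\le1$.

For each annotator, apply Lemma 3 with $Z_\ell=Z'_\ell$ the event of being marked and in cell $\ell$. This event has probability $q=2\alpha/(CK)$. The total number $M$ of pairs satisfies

$$\bar M:=\mathbb EM\ge\frac{Kq}{32}\sum_jk_j\min\{1,(k_j-1)q\}\ge\frac{c\alpha^2W'}{C^2}.$$

For a pair with states $s,s'$, tags $\chi,\chi'$ and ratings $y,y'$, set

$$X:=\tfrac12(\chi-\chi')\,\mathrm{sign}(y-y').$$

The pairing ignores the tags. Hence these statistics are independent given the marks, states and cells. Write $u_s:=\bar h_j(r(s,\pi_f(s)))$, $v_s:=\bar h_j(r(s,\pi_g(s)))$ and $x:=v_s-v_{s'}$. The conditional mean is

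$$\mathbb EX=\tfrac14\big[\Psi(u_s-v_{s'})+\Psi(u_{s'}-v_s)\big].$$

If $g=r$, then $u\le v$, so $\mathbb EX\le\frac14[\Psi(x)+\Psi(-x)]=0$. This proves (a).

If $f=r$, then $u\ge v+\Delta$ on $E$, so

$$\mathbb EX\ge\tfrac14\big[\Psi(x+\Delta)-\Psi(x-\Delta)\big].$$

This is always nonnegative, and it is at least $c\Delta$ when $|x|\le1$.

Call cell $\ell$ *good* for annotator $j$ if $\bar h_j(t_\ell)-\bar h_j(t_{\ell-1})\le1$. These increments sum to at most $L$, so at least half of the cells are good. For each annotator, all cells have the same expected number of pairs. By Lemma 2, with probability at least $1-2e^{-\bar M/16}$, we have $M\le2\bar M$ and at least $\bar M/4$ pairs lie in good cells.

On this event, Lemma 1 shows that, except with probability $e^{-\iota}$, the sum of the statistics is at least $c\Delta\bar M/4-2\sqrt{\bar M\iota}$. The rejection threshold is at most $2\sqrt{\bar M\iota}$. Under (6),

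$$\Delta^2\bar M\ge\frac{c\,\varepsilon^2W'}{J^2C^2},$$

which exceeds a large constant times $\iota$. This proves (b). ∎

## G Proof of Theorem 4

Write $\nu=\nu(f,g)$.

**Upper bound.** We may assume $\nu>0$. Take an optimal matching. Orient each pair $e=(z,z')$ so that $a_e:=f(z)-f(z')\ge0$ and $b_e:=g(z')-g(z)\ge0$. Then $w_e=a_e+b_e$. Let $X_e$ be the sign of the rating of $z$ minus the rating of $z'$.

Since $\omega_H(t)\ge2t/5$ on $[0,1]$, we have $\mathbb EX_e\ge2a_e/5$ under $f$ and $\mathbb EX_e\le-2b_e/5$ under $g$. The statistic

$$\sum_ew_e\Big(X_e-\frac{a_e-b_e}{5}\Big)$$

therefore has mean at least $\nu/5$ under $f$ and at most $-\nu/5$ under $g$. Decide by its sign. Hoeffding's inequality bounds each error probability by $\exp(-(\nu/5)^2/(2\nu))=e^{-\nu/50}$.

**Lower bound.** Build a matching greedily, always adding the heaviest discordant pair of unmatched ratings. For rating $i$, let $t_i$ be the weight of its pair, or zero if it is unmatched. Then $\sum_it_i^2\le2\nu$. By the greedy rule, every discordant pair $(i,i')$ has weight at most $\max\{t_i,t_{i'}\}$.

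Fix an annotator, and let $f_i,g_i$ be the two candidate rewards of that annotator's $i$th item. Define the nondecreasing functions

$$\varphi(x):=\max\big(\{0\}\cup\{g_i-t_i:f_i\le x\}\big),$$

$$\widetilde\varphi(x):=\max\big(\{0\}\cup\{f_i-t_i:g_i\le x\}\big).$$

By definition, $\varphi(f_i)\ge g_i-t_i$. If $f_{i'}\le f_i$, then either $g_{i'}\le g_i$ or the pair $(i,i')$ is discordant. In both cases, $g_{i'}-t_{i'}\le g_i+t_i$. Hence $|\varphi(f_i)-g_i|\le t_i$. Symmetrically, $|\widetilde\varphi(g_i)-f_i|\le t_i$.

Give this annotator standard Gaussian noise, with bias $x+\varphi(x)$ under $f$ and bias $x+\widetilde\varphi(x)$ under $g$. Both biases satisfy (2). The two means of rating $i$ differ by

$$|f_i+\varphi(f_i)-g_i-\widetilde\varphi(g_i)|\le2t_i.$$

Doing this for every annotator yields two Gaussian laws with identity covariance, whose means are at distance at most $\sqrt{8\nu}$. By the Neyman–Pearson lemma, every test errs under one of them with probability at least $\Phi(-\sqrt{2\nu})$. ∎
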